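# A coercive second variation need not make a smooth microstructure a weak\* local minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scalar non-convex variational problems relaxed by Young measures are studied at regular microstructures. These are smooth extremals with finitely many affinely independent atoms, satisfying the strict Weierstrass and Legendre conditions. We ask whether a second variation that is coercive in $L^2$ makes such an extremal a local minimizer. In the norm topology of Young measures it does, and quadratic growth in that topology is characterized by a degenerate Poincaré inequality. In the weak\* topology it does not. For every dimension $n\ge7$ we construct two real-analytic integrands which share a regular microstructure and its second variation, coercive with one constant on all bounded Lipschitz domains. The microstructure is the unique global minimizer for the first integrand. For the second it is not a weak\* local minimizer on any domain containing a certain ball. In the plane, a two-phase laminate shows the same failure on a suitable smooth domain.

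*Keywords:* Young measures; Second variation; Weierstrass sufficiency theorem; Local minimizers; Hardy inequality

## Introduction

A solution of a relaxed non-convex variational problem consists of a function and a Young measure, which describes the microstructure of its gradient. First order optimality conditions follow either from displacing the atoms of the measure (cf. Ref. [1]) or from the convexity of the set of Young measures, which gives the Weierstrass maximum principle (cf. Refs. [2,3]). Mach [4] compared these conditions, derived a necessary condition of the second order, and proposed a sufficient one. He remarked that the neighborhoods in his sufficiency theorem are neighborhoods for the norm topology but not for the weak\* topology. This raises the question studied here: in which topology can a second order condition guarantee that a microstructure is a local minimizer?

For classical extremals the topology causes no difficulty. A smooth extremal satisfying the strengthened Weierstrass and Legendre conditions and having a coercive second variation is a strong local minimizer. This theorem of Weierstrass was extended to multiple integrals by Hestenes [5]. Vectorial versions for $C^1$ extremals are due to Grabovsky and Mengesha [6] and to Campos Cordero and Koumatos [7]. Sufficiency theorems for broken extremals in one independent variable can be found in Refs. [8,9]. The closest counterexamples known to us are those of Kristensen and Taheri [10] and Székelyhidi [11]. They are vectorial, and their extremals are Lipschitz but not $C^1$.

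We show that the sufficiency theorem fails for microstructures, even in scalar problems with real-analytic integrand and extremal. Theorem 6 gives, for $n\ge7$, an example in which the boundary plays no role. It also shows that two problems can have the same microstructure and the same coercive second variation, although the microstructure is a global minimizer of one and not a weak\* local minimizer of the other. Example 7 is a simpler planar example, which depends on the shape of the domain. In the norm topology the sufficiency theorem remains true for the regular microstructures of Definition 1, and Theorem 2 characterizes quadratic growth there. For this class, Theorem 2 also corrects Theorem 10 of Ref. [4], which is false as stated (Examples 7 and 8).

The cause of the failure is that the second variation does not control derivatives across the layers of the microstructure. For variations of height $h$ and width $h$, certain cubic and quartic terms are therefore as large as the quadratic ones. The main work is to show that these terms can lower the energy without help from the boundary. We do this with a sharp Hardy inequality for the Lorentz boosts in $\mathbb R^5$.

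## 1. The relaxed problem and its regular microstructures

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, let $p\ge2$, and let $F\in C^\infty(\bar\Omega\times\mathbb R\times\mathbb R^n)$. We assume that
$$
C^{-1}|s|^p-C\le F(x,u,s)\le C(1+|s|^p), \tag{1}
$$
with $C$ uniform for $u$ in bounded sets. The relaxed problem is
$$
\begin{aligned}
&\text{minimize }\ \bar\Phi(u,\nu):=\int_\Omega\int_{\mathbb R^n}F(x,u(x),s)\,\nu_x(ds)\,dx,\\
&\text{subject to }\ \int_{\mathbb R^n}s\,\nu_x(ds)=\nabla u(x)\ \text{ a.e.},\qquad u|_{\partial\Omega}=u_D .
\end{aligned} \tag{2}
$$
Here $\nu=\{\nu_x\}$ is a weakly measurable family of probability measures with $\iint|s|^p\,\nu_x(ds)\,dx<\infty$, and $u\in W^{1,p}(\Omega)\cap L^\infty(\Omega)$. In all our examples $p>n$, so this space is just $W^{1,p}(\Omega)$. Couples satisfying the constraints are called feasible. We write $\|\cdot\|_2$ for the $L^2$ norm.

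The function $u$ always varies in the norm of $W^{1,p}\cap L^\infty$. For $\nu$ we consider two topologies. The *norm topology* is given by
$$
\|\tilde\nu-\nu\|:=\operatorname*{ess\,sup}_{x\in\Omega}|\tilde\nu_x-\nu_x|(\mathbb R^n).
$$
The *weak\* topology* is given by testing with Carathéodory functions bounded in modulus by $a(x)+C|s|^p$, where $a\in L^1(\Omega)$. A local minimizer $(u,\nu)$ has *quadratic growth* if, for some $\kappa>0$,
$$
\bar\Phi(\tilde u,\tilde\nu)\ge\bar\Phi(u,\nu)+\kappa\|\tilde u-u\|_2^2
$$
for all feasible couples in a neighborhood of it.

**Definition 1.** A feasible couple $(u,\nu)$ is a *regular microstructure* if $\nu_x=\sum_{i=0}^d\theta_i(x)\delta_{s_i(x)}$ and there is a vector field $\lambda$ such that $u,\theta_i,s_i,\lambda$ are smooth on $\bar\Omega$ and, for every $x\in\bar\Omega$:

1. $\theta_i(x)>0$, and $s_0(x),\dots,s_d(x)$ are affinely independent;
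2. $\operatorname{div}\lambda(x)=\int F_u(x,u(x),s)\,\nu_x(ds)$;
3. the maximum of $s\mapsto\lambda(x)\cdot s-F(x,u(x),s)$ is attained exactly at $s_0(x),\dots,s_d(x)$;
4. the matrices $F_{ss}(x,u(x),s_i(x))$ are positive definite.

Conditions 2 and 3 are the maximum principle of Refs. [2,3] in its strict form. Condition 4 is the strict Legendre condition.

Let $J(\tilde u)$ be the infimum of $\bar\Phi(\tilde u,\tilde\nu)$ over all $\tilde\nu$ for which the couple is feasible. Condition 3 gives $J(u)=\bar\Phi(u,\nu)$. Omitting the customary factor 2, we define the *second variation* by
$$
Q(v):=\liminf_{\varepsilon\to0}\frac{J(u+\varepsilon v)-J(u)}{\varepsilon^2},\qquad v\in C_c^\infty(\Omega). \tag{3}
$$
It takes into account every way of changing the weights and moving or splitting the atoms. We call it *coercive* if $Q(v)\ge\kappa\|v\|_2^2$ for some $\kappa>0$ and all $v$.

## 2. Second order conditions in the norm topology

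Fix a regular microstructure. Let $V(x)$ be the span of the vectors $s_i(x)-s_0(x)$, and let $P(x)$ be the orthogonal projection onto $V(x)^\perp$. For a laminate, $P\nabla v$ is the gradient of $v$ along the layers. By affine independence there is a unique smooth field $b(x)\in V(x)$ such that
$$
F_u(x,u(x),s_i(x))-b(x)\cdot s_i(x)\quad\text{does not depend on } i .
$$
Put
$$
c(x):=\frac12\Big(\int F_{uu}(x,u(x),s)\,\nu_x(ds)-\operatorname{div}b(x)\Big). \tag{4}
$$
The term $\operatorname{div}b$ comes from an integration by parts of the kind used by Goh [12] for singular arcs.

**Theorem 2.** *For a regular microstructure $(u,\nu)$ the following statements are equivalent.*

(i) *It is a local minimizer with quadratic growth in the norm topology.*

(ii) *There exist $K,\kappa>0$ such that*
$$
\int_\Omega\big(K|P\nabla v|^2+c\,v^2\big)\,dx\ge\kappa\|v\|_2^2\qquad\text{for all }v\in C_c^\infty(\Omega). \tag{5}
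$$

*Both statements hold if the second variation is coercive, and both hold if $c>0$ on $\bar\Omega$.*

**Proof.** Define
$$
\begin{aligned}
G(x,\tau,s):={}&F(x,u+\tau,s)-\int F(x,u,\cdot)\,d\nu_x-(\lambda+\tau b)\cdot(s-\nabla u)\\
&-\tau\operatorname{div}\lambda-\tfrac12\tau^2\operatorname{div}b .
\end{aligned}
$$
If $(u+v,\tilde\nu)$ is feasible, then $\operatorname{div}(\lambda v+\frac12bv^2)$ has integral zero. Hence
$$
\bar\Phi(u+v,\tilde\nu)-\bar\Phi(u,\nu)=\int_\Omega\int G(x,v(x),s)\,\tilde\nu_x(ds)\,dx. \tag{6}
$$
The function $G(x,0,\cdot)$ is non-negative and vanishes exactly at the atoms, where its Hessian is positive definite. The numbers $G_\tau(x,0,s_i)$ are equal by the choice of $b$, and their mean is zero by condition 2. Thus they vanish. Moreover $\frac12\sum_i\theta_iG_{\tau\tau}(x,0,s_i)=c$.

Put $D(x,s):=\min_i|s-s_i(x)|$. There are $c_0,C>0$ such that, for small $|\tau|$,
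$$
\begin{gathered}
G(x,\tau,s)\ge c_0D(x,s)^2-C\tau^2,\qquad |G(x,\tau,s_i)|\le C\tau^2,\\
\int G(x,\tau,\cdot)\,d\nu_x\ge c\,\tau^2-C|\tau|^3 .
\end{gathered} \tag{7}
$$
These estimates follow from Taylor's formula near the atoms. The first extends to large $|s|$ by (1), and to the remaining $s$ by compactness.

Assume (ii). By density, (5) holds on $W_0^{1,p}(\Omega)$. Let $|v|\le r$ and $\|\tilde\nu-\nu\|\le r$, and let $\tilde\nu_x-\nu_x=m_x^+-m_x^-$ be the Jordan decomposition. Both parts have mass at most $r$, and $m_x^-$ is carried by the atoms. Since $P(s_i-\nabla u)=0$, we have
$$
|P\nabla v|^2=\Big|\int P(s-\nabla u)\,m_x^+(ds)\Big|^2\le r\int D^2\,dm_x^+ .
$$
Then (7) gives
$$
\int G(x,v,\cdot)\,d\tilde\nu_x\ge\frac{c_0}{r}|P\nabla v|^2+(c-3Cr)v^2 .
$$
For small $r$, statement (i) follows from (5) and (6).

Conversely, let $v\in C_c^\infty(\Omega)$. Write $\nabla v=P\nabla v+\sum_i\beta_is_i$ with smooth $\beta_i$ and $\sum_i\beta_i=0$. For $0<m<1$ and small $|\varepsilon|$, set
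$$
\nu^\varepsilon:=\sum_i\Big[\big((1-m)\theta_i+\varepsilon\beta_i\big)\delta_{s_i}+m\theta_i\,\delta_{s_i+\varepsilon P\nabla v/m}\Big].
$$
The couple $(u+\varepsilon v,\nu^\varepsilon)$ is feasible, and $\|\nu^\varepsilon-\nu\|\le2m+O(|\varepsilon|)$. By (6) and Taylor's formula,
$$
\lim_{\varepsilon\to0}\frac{\bar\Phi(u+\varepsilon v,\nu^\varepsilon)-\bar\Phi(u,\nu)}{\varepsilon^2}
\le\int_\Omega\Big(cv^2+C|v||P\nabla v|+\frac Cm|P\nabla v|^2\Big)dx .
$$
If (i) holds, the left-hand side is at least $\kappa\|v\|_2^2$ for a small $m$ independent of $v$. If $Q$ is coercive, the same is true for every $m$. In both cases Young's inequality gives (ii). Finally, $c>0$ on $\bar\Omega$ clearly implies (ii). □

## 3. Insufficiency of the second variation in the weak\* topology

We first reduce the question to a comparison of two integral inequalities. Let $n=k+d$ with $k,d\ge1$. Write $x=(x',z)$, $s=(s',s'')$ and $\nabla=(\nabla',\nabla'')$ according to the splitting $\mathbb R^k\times\mathbb R^d$.

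Choose affinely independent points $a_0,\dots,a_d\in\mathbb R^d$ with zero sum whose convex hull contains the closed unit ball. Choose an even integer $p>n$ with $p\ge2d+2$, and put
$$
W(s''):=(1+|s''|^2)^{p/2-d-1}\prod_{i=0}^d|s''-a_i|^2 .
$$
Let $A_0(x',z)$ and $A_1(x')$ be real-analytic $k\times d$ matrices on $\mathbb R^n$, with $A_0$ *linear in $z$*. For $\mu>0$ and $\alpha\in\{0,1\}$ define
$$
F_\alpha(x,u,s):=\big|s'+(A_0+\alpha\sin u\,A_1)s''\big|^2+|s'+A_0s''|^p+W(s'')-\mu u^2 . \tag{8}
$$
These integrands are real-analytic and satisfy (1) on every bounded domain. Denote the corresponding functionals by $\bar\Phi_\alpha$. Take $u_D=0$ and
$$
\nu_x:=\frac1{d+1}\sum_{i=0}^d\delta_{(-A_0(x)a_i,\;a_i)} . \tag{9}
$$
Finally, for compactly supported Lipschitz functions $v$, let
$$
E_\alpha(v):=\int_{\mathbb R^n}\big|\nabla'v+(A_0+\alpha vA_1)\nabla''v\big|^2dx .
$$

**Lemma 3.** (a) *For both integrands, $(0,\nu)$ is a regular microstructure of energy zero, with second variation $Q(v)=E_0(v)-\mu\|v\|_2^2$.*

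(b) *If $Q$ is coercive, then $(0,\nu)$ is the unique global minimizer of $\bar\Phi_0$.*

(c) *Let $v$ be a compactly supported Lipschitz function on $\mathbb R^n$ with*
$$
|\nabla''v|\le1,\qquad E_1(v)<\mu\|v\|_2^2 . \tag{10}
$$
*Suppose that $v_h(x',z):=h\,v(x',z/h)$ vanishes outside $\Omega$ for all small $h>0$. Then for small $h$ there are feasible couples $(v_h,\nu^h)$ with $\bar\Phi_1(v_h,\nu^h)<0$ and with $\nu^h=\nu$ outside $\operatorname{supp}v_h$. As $h\to0$, $v_h\to0$ in $W^{1,p}(\Omega)$ and $\nu^h\to\nu$ in the weak\* topology.*

**Proof.** The function $F_\alpha(x,0,\cdot)$ is non-negative. Its zeros are the atoms in (9), they are non-degenerate, and $\partial_uF_\alpha$ vanishes there. So Definition 1 holds with $\lambda=0$.

For a feasible couple $(v,\tilde\nu)$, put
$$
\zeta:=\nabla'v+(A_0+\alpha\sin v\,A_1)\nabla''v .
$$
Jensen's inequality, applied to the first term of (8), gives
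$$
\bar\Phi_\alpha(v,\tilde\nu)\ge\|\zeta\|_2^2-\mu\|v\|_2^2 . \tag{11}
$$
Now let $v$ be Lipschitz, zero on $\partial\Omega$, with $|\nabla''v|\le1$. Write $\nabla''v=\sum_i\vartheta_ia_i$ as a convex combination, and give the weight $\vartheta_i$ to the point
$$
\big(\zeta-(A_0+\alpha\sin v\,A_1)a_i,\ a_i\big).
$$
The resulting measure $\nu[v]$ has barycenter $\nabla v$, and
$$
\bar\Phi_\alpha(v,\nu[v])\le\|\zeta\|_2^2-\mu\|v\|_2^2+C\int_\Omega(|\zeta|^p+|v|^p)\,dx . \tag{12}
$$
Applying (11) and (12) to $\varepsilon v$ proves (a), since $p>2$.

For $\alpha=0$, coercivity, density and (11) give $\bar\Phi_0(v,\tilde\nu)\ge\kappa\|v\|_2^2$. If the energy is zero, then $v=0$ and $\tilde\nu_x$ is carried by the atoms in (9). Its barycenter is zero, so $\tilde\nu=\nu$. This proves (b).

For (c), take $\alpha=1$ and $\nu^h:=\nu[v_h]$. Since $A_0$ is linear in $z$, the field $\zeta$ belonging to $v_h$ is
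$$
\zeta_h(x',z)=h\Big[\nabla'v+\Big(A_0+\frac{\sin hv}{h}A_1\Big)\nabla''v\Big](x',z/h).
$$
Both $\zeta_h$ and $v_h$ are $O(h)$ and are supported in a set of measure $O(h^d)$. By (11) and (12),
$$
\lim_{h\to0}h^{-d-2}\,\bar\Phi_1(v_h,\nu^h)=E_1(v)-\mu\|v\|_2^2<0 .
$$
The gradients $\nabla v_h$ and the supports of $\nu^h_x$ are uniformly bounded, and $(v_h,\nu^h)=(0,\nu)$ outside a set of measure $O(h^d)$. Both convergences follow. □

It remains to find $A_0$ and $A_1$ for which $E_1(v)/\|v\|_2^2$ can be smaller than the infimum of $E_0(v)/\|v\|_2^2$. Let $d=5$ and $k\ge2$. Write
$$
z=(t,y)\in\mathbb R\times\mathbb R^4,\qquad \rho:=|y|,\qquad q:=\rho^2-t^2 .
$$
The Lorentz boosts
$$
B_j:=t\,\partial_{y_j}+y_j\,\partial_t,\qquad j=1,\dots,4,
$$
are divergence free and satisfy $B_jq=0$. Put $B:=(B_1,\dots,B_4)$, and let
$$
\omega(\tau):=\sqrt2\,(\cos\tau,\sin\tau,\cos2\tau,\sin2\tau).
$$
The mean of $\omega$ is zero, and the mean of $\omega\otimes\omega$ is the identity. For a parameter $N\ge1$, let only the second rows of $A_0$ and $A_1$ be non-zero, and define them by
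$$
(A_0\nabla''v)_2:=\omega(Nx_1)\cdot Bv,\qquad (A_1\nabla''v)_2:=\omega_1(Nx_1)\,\partial_tv . \tag{13}
$$
The oscillation in $x_1$ lets one row carry all four boosts.

The next two lemmas use Jacobi's classical substitution of a positive solution. The solution $\rho^{-2}$ belongs to the discrete spectrum of the one-sheeted hyperboloid (cf. Ref. [13]). The properties we need are verified directly.

**Lemma 4.** *For the matrices* (13) *there is a constant $C_0$, independent of $N$, such that*
$$
E_0(v)\ge(2-C_0N^{-2})\|v\|_2^2\qquad\text{for all }v\in C_c^\infty(\mathbb R^n).
$$

**Proof.** The fields $X_1:=\partial_{x_1}$ and $X_2:=\partial_{x_2}+\omega(Nx_1)\cdot B$ are divergence free, and it is enough to bound $\|X_1v\|_2^2+\|X_2v\|_2^2$ from below. Both fields commute with multiplication by functions of $q$. Multiplying $v$ by cut-off functions of $q$ and passing to the limit, we may assume that $v$ vanishes near the cone $\{q=0\}$.

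Let $\phi:=\rho^{-2}$ where $q>0$, and $\phi:=t^{-2}$ where $q<0$. Put $M_{ij}:=B_iB_j\phi/\phi$. In each of the two regions, $M_{ij}$ is homogeneous of degree zero in $z$ and extends smoothly to the closure minus the origin. Hence it is bounded. We have
$$
\sum_jB_j^2=t^2\Delta_y+\rho^2\partial_t^2+2t\,y\cdot\nabla_y\partial_t+4t\,\partial_t+y\cdot\nabla_y ,
$$
and $\rho^{-2}$ is harmonic in $\mathbb R^4\setminus\{0\}$. Therefore
$$
\operatorname{tr}M=-2\quad(q>0),\qquad \operatorname{tr}M=6\rho^2t^{-2}-8\le-2\quad(q<0). \tag{14}
$$

For any functions $g_1,g_2$ that are smooth off the cone,
$$
0\le\int(X_lv-g_lv)^2dx=\int\big[(X_lv)^2+(X_lg_l+g_l^2)v^2\big]dx,\qquad l=1,2. \tag{15}
$$
Let $\Theta$ be a periodic primitive of $\omega\otimes\omega-I$, and choose
$$
g_1:=-\frac1N\sum_{i,j}\Theta_{ij}(Nx_1)M_{ij},\qquad g_2:=\frac{X_2\phi}{\phi}.
$$
Then $X_2g_2+g_2^2=\sum_{i,j}\omega_i\omega_jM_{ij}$, and so
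$$
\sum_{l=1}^2(X_lg_l+g_l^2)=\operatorname{tr}M+g_1^2\le-2+C_0N^{-2}.
$$
Summing (15) over $l$ completes the proof. □

The constant 2 does not survive the nonlinear term. Let $e_1$ be the first unit vector of $\mathbb R^4$.

**Lemma 5.** *There exists $w\in C_c^\infty(\mathbb R^5)$ with $|\nabla w|\le1$ and*
$$
\mathcal N(w):=\int_{\mathbb R^5}\big(|Bw+w\,\partial_tw\,e_1|^2-2w^2\big)\,dz<0 .
$$

**Proof.** On $\{q>0\}$ put $\sigma:=B\phi/\phi=-2ty/\rho^2$. By (14), $\sum_jB_j\sigma_j+|\sigma|^2=-2$. Also $\partial_t\sigma_1=-2y_1/\rho^2$. Expanding the square and integrating by parts, we obtain
$$
\mathcal N(w)=\int\Big(|Bw-w\sigma+w\,\partial_tw\,e_1|^2+\frac43\,\frac{y_1}{\rho^2}\,w^3\Big)dz \tag{16}
$$
for $w\in C_c^\infty(\{q>0\})$. Denote the right-hand side by $\mathcal R(w)$.

For $f\in C_c^\infty(0,\infty)$, to be chosen below, let
$$
w_0:=\frac{f(q)}{\rho^2},\qquad \psi:=-\frac43\,\frac{f(q)\,y_1}{\rho^4},\qquad w_\varepsilon:=\varepsilon w_0(1+\varepsilon\psi)\quad(\varepsilon>0).
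$$
We use the coordinates $q$, $t$ and $\hat y:=y/\rho$. Then $\rho^2=q+t^2$ and
$$
dz=\pi^2\rho^2\,dq\,dt\,d\hat y,
$$
where $d\hat y$ is the uniform probability on $S^3$. On the set where $q\in\operatorname{supp}f$, the function $\rho$ is comparable to $1+|t|$, so $\rho^{-4}$ is integrable there. On this set $w_0=O(\rho^{-2})$, and $\sigma,\nabla w_0,\psi,\nabla\psi,B\psi$ are bounded. Thus all the integrals below converge absolutely.

Since $Bw_0=w_0\sigma$, we have $Bw_\varepsilon-w_\varepsilon\sigma=\varepsilon^2w_0B\psi$. The integral of $y_1\rho^{-2}w_0^3$ vanishes by symmetry. Hence
$$
\mathcal R(w_\varepsilon)=\varepsilon^4I+O(\varepsilon^5),\qquad
I:=\int\Big(w_0^2\,|B\psi+\partial_tw_0\,e_1|^2+4\,\frac{y_1}{\rho^2}\,w_0^3\psi\Big)dz .
$$
Differentiation gives
$$
B\psi=-\frac43\,\frac{tf}{\rho^4}\,(e_1-4\hat y_1\hat y),\qquad \partial_tw_0=-\frac{2tf'}{\rho^2}.
$$
The mean of $\hat y_1^2$ over $S^3$ is $1/4$. So $|e_1-4\hat y_1\hat y|^2=1+8\hat y_1^2$ has mean 3, and $e_1\cdot(e_1-4\hat y_1\hat y)$ has mean 0. It follows that
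$$
I=\pi^2\int_0^\infty\!\!\int_{\mathbb R}\Big(\frac{16}3\,\frac{f^4t^2}{\rho^{10}}+4\,\frac{f^2f'^2t^2}{\rho^6}-\frac43\,\frac{f^4}{\rho^8}\Big)dt\,dq .
$$
The integrals in $t$ are
$$
\int_{\mathbb R}\frac{t^2\,dt}{\rho^{10}}=\frac{5\pi}{128}\,q^{-7/2},\qquad
\int_{\mathbb R}\frac{t^2\,dt}{\rho^{6}}=\frac{\pi}{8}\,q^{-3/2},\qquad
\int_{\mathbb R}\frac{dt}{\rho^{8}}=\frac{5\pi}{16}\,q^{-7/2}.
$$
With $g:=f^2$ we arrive at
$$
I=\frac{\pi^3}{8}\int_0^\infty\Big(q^{-3/2}g'^2-\frac53\,q^{-7/2}g^2\Big)dq . \tag{17}
$$

Let $\chi\in C_c^\infty(\mathbb R)$ equal 1 near 0, and take $f(q):=q^{5/8}\chi(T^{-1}\log q)$. Then $g=q^{5/4}\eta(\log q)$ with $\eta(\tau):=\chi(\tau/T)^2$, and (17) becomes
$$
I=\frac{\pi^3}{8}\int_{\mathbb R}\Big(\eta'^2+\Big(\frac{25}{16}-\frac53\Big)\eta^2\Big)d\tau
=\frac{\pi^3}{8}\int_{\mathbb R}\Big(\eta'^2-\frac5{48}\,\eta^2\Big)d\tau .
$$
This is negative for large $T$. Fix such a $T$.

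It remains to make the support compact. For $S\ge1$, the function $w_{\varepsilon,S}:=\chi(t/S)\,w_\varepsilon$ belongs to $C_c^\infty(\{q>0\})$, and $|\nabla w_{\varepsilon,S}|\le C\varepsilon$ for $\varepsilon\le1$, uniformly in $S$. Fix $\varepsilon\le1$ so small that $C\varepsilon\le1$ and $\mathcal R(w_\varepsilon)<0$. The field $B(\chi(t/S))=y\,\chi'(t/S)/S$ is bounded on $\operatorname{supp}w_\varepsilon$, uniformly in $S$. Therefore the integrands of $\mathcal R(w_{\varepsilon,S})$ are dominated there by a multiple of $\rho^{-4}$. By (16),
$$
\mathcal N(w_{\varepsilon,S})=\mathcal R(w_{\varepsilon,S})\longrightarrow\mathcal R(w_\varepsilon)<0\qquad(S\to\infty).
$$
Take $w:=w_{\varepsilon,S}$ with $S$ large. □

We can now prove the main result.

**Theorem 6.** *Let $n\ge7$. There exist real-analytic integrands $F_0,F_1$ of the form* (8)*, a Young measure $\nu$ with six real-analytic atoms of weight $1/6$, and constants $\kappa,R>0$ with the following properties. On every bounded Lipschitz domain $\Omega\subset\mathbb R^n$, with $u_D=0$:*

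(i) *the couple $(0,\nu)$ is a regular microstructure for both integrands, with the same second variation $Q$, and $Q(v)\ge\kappa\|v\|_2^2$ for all $v\in C_c^\infty(\Omega)$;*

(ii) *for $F_0$ it is the unique global minimizer;*

(iii) *for $F_1$ it is a local minimizer with quadratic growth in the norm topology;*

(iv) *if $\Omega$ contains the ball $\{|x|<R\}$, then for $F_1$ it is not a local minimizer in the weak\* topology, even among couples that agree with it outside a compact subset of this ball.*

**Proof.** Take $d=5$, $k=n-5$, the matrices (13), and the function $w$ of Lemma 5. Let $\chi_L:\mathbb R^k\to[0,1]$ be smooth, equal to 1 for $|x'|\le L$ and to 0 for $|x'|\ge L+1$, with $|\nabla\chi_L|\le2$. Put $v(x',z):=\chi_L(x')w(z)$. Then $|\nabla''v|\le1$, and
$$
E_1(v)=\int\Big[\sum_{i\le k,\ i\ne2}(\partial_{x_i}v)^2+\big(\partial_{x_2}v+\omega(Nx_1)\cdot(Bv+v\,\partial_tv\,e_1)\big)^2\Big]dx .
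$$
By the Riemann–Lebesgue lemma,
$$
\begin{aligned}
\lim_{N\to\infty}E_1(v)&=\int\big(|\nabla'v|^2+|Bv+v\,\partial_tv\,e_1|^2\big)dx\\
&=2\|v\|_2^2+\gamma_kL^k\,\mathcal N(w)+O(L^{k-1}),
\end{aligned}
$$
where $\gamma_k$ is the volume of the unit ball of $\mathbb R^k$.

Fix $L$ so large that this limit is less than $2\|v\|_2^2$. Next fix $\mu\in(0,2)$ such that it is less than $\mu\|v\|_2^2$. Finally fix $N$ so large that
$$
E_1(v)<\mu\|v\|_2^2\qquad\text{and}\qquad\kappa:=2-C_0N^{-2}-\mu>0 .
$$
None of these choices depends on $\Omega$. Statements (i) and (ii) follow from Lemmas 3 and 4, and (iii) follows from Theorem 2. With $R:=L+2$, the functions $v_h$ are compactly supported in $\{|x|<R\}$ for small $h$. So Lemma 3(c) gives (iv). □

The conclusion is not an effect of using fixed directions in (3). Suppose that $(\varepsilon v_\varepsilon,\nu^\varepsilon)$ are feasible and that $v_\varepsilon\to v\in C_c^\infty(\Omega)$ merely in $L^2$. In (11), the nonlinear part of $\zeta/\varepsilon$ is
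$$
A_1\nabla''\big[\varepsilon^{-1}(1-\cos\varepsilon v_\varepsilon)\big].
$$
It tends to zero in distributions, because the bracket lies between $0$ and $|\varepsilon|v_\varepsilon^2/2$ in modulus. Lower semicontinuity of the $L^2$ norm then gives
$$
\liminf_{\varepsilon\to0}\varepsilon^{-2}\bar\Phi_1(\varepsilon v_\varepsilon,\nu^\varepsilon)\ge Q(v).
$$

We do not know whether 7 is the least dimension in which an example independent of the boundary exists.

## 4. Examples

With the help of the boundary, the failure already occurs for a homogeneous laminate in the plane.

**Example 7.** Let $n=2$, $x=(x_1,z)$, $u_D=0$, and
$$
F(x,u,s)=(s_1+s_2\sin u)^2+s_1^4+(s_2^2-1)^2-\mu u^2,\qquad \nu=\tfrac12\delta_{(0,1)}+\tfrac12\delta_{(0,-1)} .
$$
We show that, for some $\mu\in(0,1)$ and some smooth bounded domain, the regular microstructure $(0,\nu)$ has a coercive second variation but is not a weak\* local minimizer.

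The integrand is $F_1$ from (8), with $k=d=1$, $p=4$, $A_0=0$ and $A_1=1$. For small $\gamma>0$, let $Z$ be the interior of the stepped strip
$$
\big([0,\pi]\times(-\infty,0]\big)\cup\big([\gamma,\pi+\gamma]\times[0,\infty)\big).
$$
Define three continuous functions of $z$, each affine on the intervals where it is not specified:

- $l_-=0$ for $z\le-\sqrt\gamma$, and $l_-=\gamma$ for $z\ge0$;
- $l_+=\pi$ for $z\le0$, and $l_+=\pi+\gamma$ for $z\ge\sqrt\gamma$;
- $\chi=1$ for $|z|\le1$, and $\chi=0$ for $|z|\ge1+\gamma^{-2}$.

Put $l:=l_+-l_-\in[\pi-\gamma,\pi]$ and $\xi:=(x_1-l_-)/l$. Let $v:=\chi\sin\pi\xi$ where $0<\xi<1$, and $v:=0$ elsewhere. This function is Lipschitz, has compact support and vanishes outside $Z$. Writing $v_1:=\partial_{x_1}v$ and $v_z:=\partial_zv$, we have $|v_z|=O(\sqrt\gamma)$ and
$$
E_1(v)-\|v\|_2^2=\int(v_1^2-v^2)\,dx+2\int v\,v_1v_z\,dx+\int v^2v_z^2\,dx .
$$

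For $|z|>\sqrt\gamma$, the first two integrals vanish on each horizontal line, and the third contributes $O(\gamma^2)$ in total. For $|z|<\sqrt\gamma$, the first and third contribute $O(\gamma^{3/2})$. In this layer
$$
v_z=-v_1\big((1-\xi)l_-'+\xi l_+'\big).
$$
The function $vv_1^2$ is symmetric under $\xi\mapsto1-\xi$, and its integral in $x_1$ is $2\pi/(3l)\ge2/3$. Hence
$$
2\int v\,v_1v_z\,dx=-\int\frac{2\pi}{3l}\,(l_-'+l_+')\,dz\le-\frac43\gamma .
$$
Thus, for small $\gamma$, condition (10) holds with some $\mu\in(0,1)$.

Choose $\delta>0$ with $\pi^2/(\pi+2\delta)^2>\mu$. Widen the polygon $Z\cap\{|z|<1\}$ slightly in the $x_1$-direction and round its corners, keeping the two steps on the line $z=0$. This gives a smooth bounded domain $\Omega$ containing the polygon, whose horizontal sections at heights $z\ne0$ lie in intervals of length $\pi+2\delta$. The one-dimensional Poincaré inequality shows that
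$$
Q(\varphi)=\int_\Omega\big((\partial_{x_1}\varphi)^2-\mu\varphi^2\big)dx
$$
is coercive. Lemma 3(c) shows that $(0,\nu)$ is not a weak\* local minimizer.

This example also bears on Theorem 10 of Ref. [4]. Besides the first order and growth conditions, that theorem assumes
$$
\int F_{uu}(x,u(x),s)\,\nu_x(ds)\ge\varepsilon>0 . \tag{18}
$$
It asserts minimality among couples with $\tilde u-u$ small in $W^{1,p}$ and $\int F_{uu}(x,u(x),s)\,(\tilde\nu_x-\nu_x)(ds)$ uniformly small. Its growth conditions hold here, with exponent 4 in $s$ and exponent 6 in $u$. Moreover $F_{uu}(x,0,s)=2-2\mu>0$ on the supports of $\nu$ and of all $\nu^h$. So (18) holds, and the couples $(v_h,\nu^h)$ contradict the assertion.

**Example 8.** Condition (18) is insufficient in the norm topology too, and the term $\operatorname{div}b$ in (4) cannot be omitted. Let $\Omega=(0,1)$, $u_D=0$, and
$$
F(x,u,s)=(s^2-1)^2+u^2+4xus,\qquad \nu=\tfrac12\delta_{-1}+\tfrac12\delta_1 .
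$$
This integrand differs from that of Example 12 in Ref. [4] by the null Lagrangian $(2xu^2)'$. The couple $(0,\nu)$ is a regular microstructure, and (18) holds because $F_{uu}=2$. For $0\ne v\in C_c^\infty(0,1)$ and small $\varepsilon\ne0$, however,
$$
\bar\Phi\Big(\varepsilon v,\ \nu+\frac{\varepsilon v'}2(\delta_1-\delta_{-1})\Big)=-\varepsilon^2\|v\|_2^2<0 .
$$
This agrees with Theorem 2, since $P=0$, $b=4x$ and $c=-1$.
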